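# THE MINIMAL NUMBER OF DIFFERENTIAL EQUATIONS FOR FORWARD DIFFERENTIATION OF GENERIC POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let an integral of squares depend on $n$ parameters through the solution of $m$ ordinary differential equations. Forward integration gives its value and gradient from $(m+1)(n+1)$ equations, and much smaller models are known for linear systems. We prove that not one equation can be saved for an autonomous polynomial system of degree at least two with generic coefficients. We assume $m,n\ge2$, analytic data, a nonstationary trajectory and a mild condition on the weight. We also assume that no parameter direction acts on the vector field merely as an affine change of coordinates and a rescaling of time. The bound covers all schemes that are exact on an interval of terminal times and are built from algebraic operations and arbitrary analytic functions of fewer than $n$ variables. The minimal numbers for the Gauss–Newton matrix and for derivatives of every order are also determined. The main tool is a criterion under which the sensitivities of all orders of a polynomial system are algebraically independent.

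## 1. INTRODUCTION

Consider the objective function

$$F(x,t)=\int_0^t f_A(y(x,t'),t')\,\mathrm dt',\qquad f_A(y,t)=\tfrac12\,(y-z(t))^{\mathrm T}W(t)\,(y-z(t)) \tag{1a}$$

where

$$\frac{\mathrm dy(x,t)}{\mathrm dt}=f_S(x,y(x,t)),\qquad y(x,0)=f_I(x). \tag{1b}$$

Here $x$ is a vector of $n$ parameters, $y$ is a vector of $m\ge2$ states, and $W$ is symmetric. The state function $f_S$ is a polynomial, and $f_I$, $z$, $W$ are analytic. We take $(x,t)$ in a product of connected open neighborhoods of $0\in\mathbb C^n$ and $0\in\mathbb C$ on which all the functions are analytic. Real problems are included by complexification.

Lukšan and Vlček [8] compare procedures for differentiating (1a) by counting the differential equations to be solved. Forward integration needs $(m+1)(n+1)$ equations for the value and the gradient. Backward integration needs at most $3m+n+1$, but it must be repeated whenever the terminal time changes. This raises the question of whether a better forward procedure exists. For linear time-invariant systems it does: all sensitivities can be read from a model whose order is bounded independently of $n$ (see [14], [5]).

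The purpose of this paper is to settle the question for generic polynomial systems of degree at least two. Under conditions (C1)–(C3) of Section 4 and for $n\ge2$, the least number of equations in a forward scheme that gives all derivatives of $F$ up to order $k$ is exactly

$$(m+1)\binom{n+k}{k}.$$

For the value, the gradient and the Gauss–Newton matrix it is exactly $(m+1)(n+1)+n(n+1)/2$. The schemes must be exact. They may use any analytic change to new unknowns from which the results can be recovered by algebraic operations and analytic functions of fewer than $n$ variables, with right-hand sides of the same kind.

Section 2 defines forward schemes and reduces lower bounds to algebraic independence. Section 3 proves the independence criterion, and Section 4 applies it to generic systems. The latter uses a theorem of Jaoui [6]. Section 5 compares the results with [8] and with other work, and Section 6 contains two examples.

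We write $f=f_S(0,\cdot)$, and $g_v$ for the derivative of $f_S$ with respect to $x$ at $x=0$ in the direction $v$. The symbol $L_f$ denotes the Lie derivative along $f$, and $[f,\theta]=L_f\theta$.

## 2. FORWARD SCHEMES

We first recall the procedures of [8], with symmetric duplicates removed.

(a) Sensitivities:

Let $y_\beta=\partial^\beta y/\partial x^\beta$ and $A=\partial f_S/\partial y$. For $\beta\ne0$, differentiation of (1b) gives

$$\frac{\mathrm dy_\beta}{\mathrm dt}=Ay_\beta+\big(\text{a polynomial in }x\text{ and the }y_\gamma\text{ with }|\gamma|<|\beta|\big). \tag{2}$$

Thus $m\binom{n+k}{k}$ equations give all $y_\beta$ with $|\beta|\le k$.

(b) Derivatives of the objective function:

One quadrature is added for every $\beta$, which makes $(m+1)\binom{n+k}{k}$ equations.

(c) Gauss–Newton matrix:

The equations of (b) with $k=1$ are supplemented by

$$\frac{\mathrm dB_{ij}}{\mathrm dt}=\Big(\frac{\partial y}{\partial x_i}\Big)^{\mathrm T}W\,\frac{\partial y}{\partial x_j},\qquad B_{ij}(x,0)=0,\qquad i\le j. \tag{3}$$

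A competing procedure cannot be allowed to call every analytic function, since $F$ is itself one. We exclude little else.

**Definition 2.1.** Let $\nu\ge1$. An analytic function of any number of variables is *$\nu$-admissible* if its partial derivatives of order at most $k$ generate a field of transcendence degree $o(k^\nu)$ over $\mathbb C$ as $k\to\infty$. Unless stated otherwise, $\nu=n$ and we say *admissible*.

Algebraic functions, $\exp$ and $\log$ are admissible. So is every analytic function of fewer than $n$ variables, because it has only $O(k^{n-1})$ derivatives of order at most $k$.

The class is closed under differentiation, composition and the taking of implicit functions. Indeed, the derivatives of a composite or implicit function are rational in the derivatives of the given functions after substitution, and substitution cannot increase the transcendence degree.

**Definition 2.2.** A *forward scheme of order $N$* for a list $o(x,t)$ of functions consists of admissible maps $R,H$ and an analytic map $w(x,t)\in\mathbb C^N$ such that

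$$\frac{\mathrm dw}{\mathrm dt}=R(x,w,t),\qquad o=H(x,w,t) \tag{4}$$

on some nonempty open set of points $(x,t)$.

No further condition is imposed on the initial values of $w$. Procedure (a) is a forward scheme, and so are (b) and (c) if $n\ge2$.

We call functions of $(x,t)$ *differentially independent* if all their partial derivatives with respect to $x$, including those of order zero, are algebraically independent over $\mathbb C$. The next lemma adapts the counting argument of Hilbert and Ostrowski for superpositions [12].

**Lemma 2.1.** Let $o_1,\dots,o_M$ be distinct $x$-derivatives of differentially independent functions $v_1,\dots,v_p$. Suppose that $o=H(x,w(x,t),t)$ on an open set, where $H$ is admissible and $w(x,t)\in\mathbb C^N$ is analytic. Then $N\ge M$.

Proof. We use the following observation twice.

$(*)$ If a nonzero admissible function $P(x,t,u_1,\dots,u_l)$ vanishes on the graph of an analytic map $u(x,t)$, then on a smaller open set $u_j=Q(x,t,u_1,\dots,u_{j-1})$ for some $j$ and some admissible $Q$.

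Suppose that some derivative $\partial^eP/\partial u_l^e$ does not vanish identically on the graph. Then we take the least such $e$ and apply the implicit function theorem to the preceding derivative. Otherwise $P$ remains zero when $u_l$ is replaced by any nearby constant. A suitable constant gives a nonzero relation among $u_1,\dots,u_{l-1}$, and we use induction. The case $l=0$ cannot occur.

Now suppose that $N<M$, and let $N$ be minimal among all representations on all open sets. By $(*)$ and minimality, no nonzero admissible function vanishes on the graph of $w$. Hence $\partial H/\partial w$ attains its maximal rank at a point of this graph. The rank is constant near that point and smaller than $M$. By the implicit function theorem, one $o_j$ is therefore an admissible function of $x$, $t$ and the others.

Order the derivatives $\partial^\beta v_i$ lexicographically by $(|\beta|,i,\beta)$. Differentiation preserves this ordering. By $(*)$, some $\partial^\alpha v_i$ equals an admissible function $Q$ of $x$, $t$ and earlier derivatives. Thus, for $|\alpha+\beta|\le k$, the function $\partial^{\alpha+\beta}v_i$ is a polynomial in earlier derivatives and in the derivatives of $Q$ of order at most $k$, evaluated on the graph.

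We can therefore eliminate $\binom{n+k-|\alpha|}{n}$ of the derivatives of order at most $k$ by adjoining a field of transcendence degree $o(k^n)$. For large $k$ this contradicts their algebraic independence. □

## 3. INDEPENDENCE OF SENSITIVITIES

In this section we assume the following conditions.

(A1) The only algebraic subsets of $\mathbb C^m$ invariant under $f$ are $\mathbb C^m$ and finite sets.

(A2) The field $f$ has an equilibrium whose eigenvalues $\lambda_1,\dots,\lambda_m$ are linearly independent over $\mathbb Q$ and lie in an open half-plane bounded by a line through $0$.

(A3) There is no polynomial $P$ for which $L_fP-\operatorname{div}f$ is constant.

(A4) If $g_v=[f,\theta]+\rho f$ with a rational vector field $\theta$ and a rational function $\rho$, then $v=0$.

By (A1), every nonstationary trajectory is Zariski dense. Moreover,

$$\text{a rational tensor field }T\text{ is polynomial whenever }L_fT\text{ is polynomial.} \tag{5}$$

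Indeed, $L_f$ raises the order of a pole along an irreducible hypersurface $P=0$ unless $P$ divides $L_fP$, and (A1) excludes this.

Put $r=m-1$, let $s\in\mathbb C^r$, and fix $k\ge3$. A *frame* over a point $b\in\mathbb C^m$ is the $k$-jet at the origin of a map $Y(s,x)\in\mathbb C^m$ such that

$$Y(0,0)=b,\qquad \det\big(f(b),\,\partial Y(0,0)/\partial s\big)\ne0. \tag{6}$$

The frames form a Zariski open subset $\mathcal B$ of an affine space. Let $\varphi(t,y,x)$ be the flow of $f_S(x,\cdot)$. It moves frames along a polynomial vector field on $\mathcal B$, given by the sensitivity equations.

Let $\Gamma$ be the algebraic group of $k$-jets of transformations

$$(\tau,s,x)\mapsto(\tau+\sigma(s,x),\ \psi(s,x),\ x),\qquad \sigma(0)=0,\quad\psi(0)=0,\quad\det\psi_s(0)\ne0.$$

Its elements act on frames by

$$(Y\gamma)(s,x)=\varphi\big(\sigma(s,x),\,Y(\psi(s,x),x),\,x\big).$$

This action is algebraic, because only finite Taylor expansions of $\varphi$ at $t=0$ occur, and it commutes with the flow. The equation $y=\varphi(\tau,Y(s,x),x)$ defines local coordinates $\tau(y,x)$, $s(y,x)$. Writing one frame in the coordinates of another shows that $\Gamma$ acts simply transitively on the frames over each point.

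**Lemma 3.1.** Let $G$ be a proper algebraic subgroup of $\Gamma$ that is mapped onto $GL_r$ by $\gamma\mapsto\psi_s(0)$. Then a conjugate of $G$ lies in the subgroup defined by one of the following conditions.

(i) $\psi_x(0)\,v=0$, for a fixed $v\ne0$.

(ii) $\mathrm d_s(c_1\sigma+c_2\log\det\psi_s)(0)=0$, for a fixed $(c_1,c_2)\neq(0,0)$.

(iii) $\psi(\cdot,0)$ agrees with a fractional linear map up to order two, or up to order three if $r=1$.

Proof. We have $\Gamma=GL_r\ltimes U$, where $U=\{\psi_s(0)=I\}$ is unipotent. Let $\mathfrak m$ be spanned by the fields $x_j\partial/\partial s_i$ and $s_i\partial/\partial\tau$, by the homogeneous quadratic vector fields on $\mathbb C^r$, and, if $r=1$, by $s^3\partial/\partial s$.

The space $\mathfrak m$ generates the Lie algebra of $U$. It is classical that the listed fields on $\mathbb C^r$ generate all fields on $\mathbb C^r$ of order at least two. Brackets with $x_j\partial/\partial s_i$ then replace factors $s_i$ by $x_j$. Finally, brackets with $s_i\partial/\partial\tau$ turn $u\,\partial/\partial s_i$ into $u\,\partial/\partial\tau$.

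As a $GL_r$-module, $\mathfrak m$ is the sum of $n$ copies of $V=\mathbb C^r$, two copies of $V^*$, and one module $S$. Here $S$ consists of the divergence-free quadratic fields if $r\ge2$, and of the cubic fields if $r=1$. The modules $V,V^*,S$ are irreducible and pairwise nonisomorphic.

Each surjection of $\mathfrak m$ onto an irreducible module is therefore induced by one of the following homomorphisms on $U$:

- the expression in (i);
- the expression in (ii);
- the $S$-component of the quadratic term of $\psi(\cdot,0)$, or its Schwarzian derivative at $0$ if $r=1$.

Since $\mathfrak m$ generates, these are all the equivariant homomorphisms of $U$ onto irreducible modules, up to isomorphism of the target.

The group $G\cap U$ is a proper subgroup of the nilpotent group $U$. Its image in $U/[U,U]$ is thus a proper subspace. This subspace is a submodule, because $G$ maps onto $GL_r$. Hence one of the above homomorphisms $\chi:U\to V'$ vanishes on $G\cap U$.

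Let $U$ act on $V'$ by the translations $\chi$, and let $GL_r$ act linearly. Then $G$ acts affinely through the reductive group $G/(G\cap U)\cong GL_r$, so it has a fixed point. After a conjugation this point is $0$. Its stabilizer $GL_r\ltimes\ker\chi$ is the subgroup (i), (ii) or (iii). □

**Theorem 3.1.** Let (A1)–(A4) hold. Let $Y(s,x,t)$ be an analytic family of solutions of $\mathrm dY/\mathrm dt=f_S(x,Y)$ that satisfies (6) at $t=0$. Then the partial derivatives of $Y_1,\dots,Y_m$ with respect to $(s,x)$ of all orders $0,1,2,\dots$, taken at $(s,x)=0$, are algebraically independent functions of $t$.

Proof. The $k$-jets of $Y$ form a trajectory in $\mathcal B$. Its Zariski closure $Z$ is irreducible and invariant under the flow. We have to prove that $Z=\mathcal B$ for every $k\ge3$.

*Step 1: reduction to a group.* Put $G=\{\gamma\in\Gamma:Z\gamma=Z\}$ and $b(t)=Y(0,0,t)$. A point of $Z$ over $b(t)$ is the jet of $Y\gamma$ for some $\gamma\in\Gamma$. Its trajectory has closure $Z\gamma\subset Z$, so $\gamma\in G$ by comparison of dimensions. Thus the fiber of $Z$ over $b(t)$ is a single $G$-orbit.

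The points of $\mathbb C^m$ with this property form a constructible set that contains the Zariski dense curve $b(t)$. By generic smoothness, $Z$ is a principal $G$-bundle over a nonempty Zariski open set $\Omega$. It suffices to show that $G=\Gamma$.

Suppose that a quantity is computed rationally from a frame and is unchanged by $G$. Evaluated on $Z$, it depends only on the base point and hence is a rational function of that point. If it is unchanged only by the identity component of $G$, it is algebraic, with finitely many holomorphic branches over $\Omega$.

*Step 2: the neighborhood of the equilibrium.* By (A2) and Poincaré's linearization theorem, $f=\sum\lambda_i\xi_i\,\partial/\partial\xi_i$ in analytic coordinates $\xi$ on a polydisc. Where $\xi_i\ne0$, the functions

$$\eta^{(i)}_j=\xi_j\,\xi_i^{-\lambda_j/\lambda_i},\qquad j\ne i,$$

are local coordinates on the space of trajectories. By (A1), the punctured $\xi_i$-axis contains a point $b_i\in\Omega$.

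The flow over the complex time $2\pi\sqrt{-1}/\lambda_i$ fixes $b_i$ and preserves $Z$. It acts on $\eta^{(i)}$ by the diagonal matrix $\Delta_i$ with entries $\exp(2\pi\sqrt{-1}\,\lambda_j/\lambda_i)$. These entries are multiplicatively independent by (A2). Therefore a holomorphic tensor in $\eta^{(i)}$ that is invariant under a positive power of $\Delta_i$ is invariant under all diagonal matrices.

*Step 3: $G$ maps onto $GL_r$.* The image $\bar G$ of $G$ contains a conjugate of $\Delta_1$, and hence a maximal torus. Its Lie algebra is then spanned, in a suitable basis, by the diagonal matrices and by matrix units whose indices form a transitive relation. If $\bar G\ne GL_r$, this Lie algebra has an invariant subspace of dimension $p$ with $0<p<r$.

By Step 1 we obtain a finitely valued algebraic field of $(p+1)$-planes. The planes contain $f$, and the field is invariant under the flow.

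Take a branch near $b_1$ and reduce it modulo $f$. It is invariant under a power of $\Delta_1$, so at $b_1$ it is spanned by the vectors $\partial/\partial\eta_j^{(1)}$, $j\in I$, where $|I|=p$. Nearby it is the graph of a holomorphic matrix. The entries of this matrix scale like $\eta_l/\eta_j$ with $j\in I$ and $l\notin I$, and so they vanish. The branch is thus

$$\operatorname{span}\big(f,\ \partial/\partial\xi_j:\ j\in I\big).$$

By analytic continuation, this formula gives a branch at all points of $\Omega$ in the polydisc where the listed vectors are independent. At least two indices lie outside $I$. Hence these planes have infinitely many limit positions at $b_j$ for $j\in I$. This is impossible because $b_j\in\Omega$.

*Step 4: exclusion of the remaining subgroups.* Suppose that $G\neq\Gamma$. Replacing $Y$ by some $Y\gamma$, we may assume that $G$ satisfies (i), (ii) or (iii) of Lemma 3.1.

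In case (i), define a vector $\theta$ modulo $f$ by $(\partial s/\partial y)\,\theta+(\partial s/\partial x)\,v=0$ at $x=0$. It is unchanged by $G$, so it is represented by a rational vector field. The functions $s(y,x)$ are first integrals of $f_S(x,\cdot)$. Differentiating this identity in the direction $v$ shows that $[f,\theta]-g_v$ annihilates $s$ along $b(t)$. Thus $[f,\theta]-g_v$ is parallel to $f$ along $b(t)$, and hence everywhere. This contradicts (A4).

In case (ii), let $J$ be the Jacobian determinant of $(\tau,s)$ with respect to $y$, and put $q=c_1\,\mathrm d_y\tau+c_2\,\mathrm d_y\log J$ at $x=0$. This covector is unchanged by $G$, so it defines a rational 1-form. Since $L_f\tau=1$ and $L_f\log J=-\operatorname{div}f$, we have

$$q(f)=c_1-c_2\operatorname{div}f,\qquad L_fq=-c_2\,\mathrm d(\operatorname{div}f)$$

along $b(t)$, and hence everywhere. By (5), $q$ is polynomial.

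Moreover $L_f\,\mathrm dq=0$, whereas $L_f$ multiplies each monomial $\xi^\alpha\mathrm d\xi_i\wedge\mathrm d\xi_j$ by a nonzero number. Thus $\mathrm dq=0$, and $q=\mathrm dP$ with a polynomial $P$. Now (A3) gives $c_2=0$, and evaluation at the equilibrium gives $c_1=0$, a contradiction.

In case (iii), the jet of $s(\cdot,0)$ of order two (three if $r=1$), taken modulo fractional linear maps, depends only on the base point. Near $b_i$ we express $s$ through $\eta^{(i)}$ and normalize its linear part to the identity. Its deviation from a fractional linear map is measured by the $S$-component of its quadratic term, or by the Schwarzian derivative.

This deviation is a holomorphic tensor in $\eta^{(i)}$, invariant under $\Delta_i$. It has more covariant than contravariant indices, so invariance under scalar matrices forces it to vanish. By analytic continuation it vanishes wherever it is defined in the polydisc.

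Taking $i=1,2$, we find that the transition map from $\eta^{(1)}$ to $\eta^{(2)}$ has zero deviation at every point of an open set. By the classical characterization of projective maps, it is fractional linear. But $\eta_1^{(2)}=(\eta_2^{(1)})^{-\lambda_1/\lambda_2}$, and the exponent is not rational. This contradiction completes the proof. □

Combining Theorem 3.1 with Lemma 2.1 and procedure (a), we obtain the following result.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, take any $\nu\ge1$ of the variables $(s,x)$ as parameters and set the others to zero. The least order of a forward scheme with $\nu$-admissible maps for $Y$ and its sensitivities up to order $k\ge0$ is $m\binom{\nu+k}{k}$.

## 4. OPTIMALITY OF FORWARD INTEGRATION

We call a vector field of degree $d$ *generic* if its $m\binom{m+d}{d}$ coefficients are algebraically independent over $\mathbb Q$. Almost all real fields, in the sense of Lebesgue measure, are generic. We denote the homogeneous part of degree $d$ by $f_{[d]}$ and assume the following conditions.

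(C1) The function $f_S$ has degree $d\ge2$ in $y$, the field $f$ is generic of degree $d$, and $f(f_I(0))\ne0$.

(C2) If $g_v=[f,\theta]+cf$ with an affine vector field $\theta$ and a constant $c$, then $v=0$.

(C3) The weight $W$ is not identically zero. If $d=2$, then for some $t$ the form $y^{\mathrm T}W(t)y$ is not a linear combination of the components of $f_{[2]}$.

Both (C2) and (C3) are rank conditions on finite matrices. We quote the following result (see [6], Theorem A, where it is stated as strong minimality).

**Lemma 4.1.** Let $m,d\ge2$ and let $f$ be generic. Let $K$ be a differential field that contains the coefficients of $f$ as constants. Then every solution of $y'=f(y)$ in a differential extension of $K$ has transcendence degree $0$ or $m$ over $K$.

In particular, (A1) holds, and there is no invariant hypersurface over any such $K$. The argument for (5) therefore also applies to tensors with coefficients in $K(y)$, when the derivative of the coefficients is added to $L_f$.

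**Lemma 4.2.** Let $m,d\ge2$ and let $f$ be generic. Then $L_{f_{[d]}}$ is injective on polynomial covariant tensors of positive rank. It is also injective on bivector fields whose coefficients are homogeneous polynomials of degree greater than $d+1$.

Proof. In each degree, injectivity means that some minor is nonzero. The minors are integer polynomials in the coefficients of $f_{[d]}$, so one example suffices for each assertion.

For the first assertion take $\sum_ly_l^d\,\partial/\partial y_l$. The tensor $y^\alpha\,\mathrm dy_{i_1}\otimes\dots\otimes\mathrm dy_{i_p}$ is multiplied by $\sum_l(\alpha_l+d\,p_l)\,y_l^{d-1}$, where $p_l$ counts the indices equal to $l$. The terms of highest degree in $y_{i_1}$ cannot cancel.

For the second assertion put $E_i=y_i\,\partial/\partial y_i$ and take $y_1^{d-1}\sum\mu_iE_i$, with $\mu_i$ linearly independent over $\mathbb Q$. A bivector field is a sum of terms $y^\kappa\omega_\kappa$, where $\kappa\in\mathbb Z^m$ and $\omega_\kappa$ has constant coefficients in the basis $E_i\wedge E_j$. Such a term is mapped to

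$$y_1^{d-1}y^\kappa\big((\kappa\cdot\mu)\,\omega_\kappa-(d-1)\,\Pi\,\omega_\kappa\big).$$

Here $\Pi$ is the derivation with $\Pi E_1=\sum\mu_iE_i$ and $\Pi E_i=0$ for $i>1$. Its eigenvalues on bivectors belong to $\{0,\mu_1\}$. A kernel element therefore has $\kappa=0$ or $\kappa=(d-1,0,\dots,0)$, and its coefficients have degree at most $d+1$. □

**Lemma 4.3.** The conclusion of Theorem 3.1 holds if (A1)–(A4) are replaced by (C1) and (C2).

Proof. The conclusion says that no nonzero polynomial on $\mathcal B$ vanishes at the initial frame together with all its derivatives along the sensitivity vector field. This statement, like (C2), is preserved by field automorphisms of $\mathbb C$. Any two generic fields are related by such an automorphism. We may therefore assume that $f$ is close to the field with components $y_i^d-y_i$.

The pairs $(f,b)$ with $f(b)=0$ form an irreducible variety of the same dimension as the space of fields, and the Jacobian matrix at $b$ takes all values on it. Hence the eigenvalues at every equilibrium of a generic field are linearly independent over $\mathbb Q$. In particular, all equilibria are simple and there are finitely many of them.

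The equilibrium near $0$ is attracting, which gives (A2). The divergence takes different values there and at the equilibrium near $(1,0,\dots,0)$, which gives (A3). Note also that neither the components of $f$ nor those of $f_{[d]}$ have a common factor.

It remains to prove (A4). Let $g_v=[f,\theta]+\rho f$ with rational $\theta$ and $\rho$. Then $\omega=\theta\wedge f$ satisfies $L_f\omega=g_v\wedge f$, so $\omega$ is polynomial by (5). The right-hand side has degree at most $2d$, and Lemma 4.2 gives $\deg\omega\le d+1$.

Next, $\omega=\theta'\wedge f$ with a polynomial field $\theta'$. For $m\ge3$ this follows from $\omega\wedge f=0$ and the exactness of the Koszul complex of a field with isolated zeros. For $m=2$ the equation $L_f\omega=g_v\wedge f$ gives $(\lambda_1+\lambda_2)\,\omega=0$ at each equilibrium. Thus $\omega$ vanishes at these simple zeros and lies in the ideal generated by the components of $f$.

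Choose $\theta'$ of least degree. If this degree exceeded one, the leading part of $\theta'$ would be $Pf_{[d]}$ with a polynomial $P$, and $\theta'-Pf$ would have lower degree. So $\theta'$ is affine. Finally, $g_v-[f,\theta']$ is parallel to $f$ and has degree at most $d$, so it is a constant multiple of $f$. Now (C2) gives $v=0$. □

We can now prove the main results.

**Theorem 4.1.** Let (C1)–(C3) hold. Then the functions $y_1,\dots,y_m$, $F$ and $B_{ij}$, $i\le j$, are differentially independent.

Proof. Let $Y(s,x,t)$ be the solution with initial value $f_I(x)+Es$, where the columns of $E$ complete $f(f_I(0))$ to a basis. Let $K$ be the field generated by the meromorphic germs in $t$ and the meromorphic germs in $(s,x)$. Define $K_0$ in the same way, with $x$ in place of $(s,x)$.

First we show that the $(s,x)$-derivatives of $Y$ are algebraically independent over $K$. By Lemma 4.3, distinct monomials in these derivatives have a nonzero Wronskian with respect to $t$. They are therefore linearly independent over the functions of $(s,x)$. Functions of $t$ are constants for differentiation in $(s,x)$, and adjoining such constants does not change the differential transcendence degree. This proves the assertion. In the same way, the components of the $y_\beta$ are algebraically independent over $K_0$.

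We can thus treat the $y_\beta$ as free variables. Let $\mathcal L=K_0(y_\beta:\beta\in\mathbb N^n)$, with the derivation $D=\mathrm d/\mathrm dt$ given by (1b) and (2). An expression has *order at most $k$* if it involves only $y_\beta$ with $|\beta|\le k$.

For a covariant tensor $T$ with entries in $\mathcal L$, let $\nabla T$ be $DT$ plus the sum of the tensors obtained by applying $A$ in one argument. For solutions $\zeta_i$ of the variational equation $\zeta'=A\zeta$, the time derivative of $T(\zeta_1,\dots,\zeta_p)$ is then $(\nabla T)(\zeta_1,\dots,\zeta_p)$. If $T$ has order at most $|\beta|$, equation (2) gives

$$\nabla\big(\partial T/\partial y_\beta\big)=\partial(\nabla T)/\partial y_\beta, \tag{7}$$

provided that $\beta\ne0$ or $T$ is a scalar. Here $\partial T/\partial y_\beta$ has one more covariant index than $T$.

Second, we show that $\nabla T=0$ implies $T=0$ for tensors of positive rank. Substitute $Y$ for $y$, and use the basis of solutions

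$$\zeta_0=f_S(x,Y),\qquad \zeta_j=\partial Y/\partial s_j,\quad 1\le j\le r. \tag{8}$$

Each $T(\zeta_1,\zeta_{j_2},\dots,\zeta_{j_p})$ is independent of $t$, so it lies in $K$. It is also homogeneous of positive degree in the free variables $\zeta_1,\dots,\zeta_r$, so it is zero. Thus $T(\zeta_1,\cdot,\dots,\cdot)=0$, and $T=0$ because $\zeta_1$ is free. Together with (7), this shows for tensors of every rank that

$$T\text{ has order at most }k\text{ whenever }\nabla T\text{ has order at most }k. \tag{9}$$

Third, suppose that the $x$-derivatives of $F$ and of the $B_{ij}$ are algebraically dependent over $\mathcal L$. Their time derivatives lie in $\mathcal L$, and $\mathcal L$ contains all germs that are independent of $t$. The Kolchin–Ostrowski theorem [7] states that in this situation a nontrivial linear combination of them, with coefficients independent of $t$, lies in $\mathcal L$. Thus

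$$DQ=\Lambda:=P_0f_A+\sum_{i\le j}P_{ij}\Big(\Big(\frac{\partial y}{\partial x_i}\Big)^{\mathrm T}W\frac{\partial y}{\partial x_j}\Big),\qquad Q\in\mathcal L,$$

where $P_0,P_{ij}$ are linear differential operators in $x$, not all zero, whose coefficients depend only on $x$. Up to an element of $K_0$,

$$\Lambda=\tfrac12\sum_{\beta,\gamma}c_{\beta\gamma}\,y_\beta^{\mathrm T}Wy_\gamma-\sum_\beta c_{\beta0}\,z^{\mathrm T}Wy_\beta,$$

where $c_{\beta\gamma}=c_{\gamma\beta}$ are functions of $x$, and the $c_{\beta0}$ are the coefficients of $P_0$.

Not all $c_{\beta\gamma}$ vanish. This is clear if $P_0\ne0$. If $P_0=0$, we have, in terms of the symbols of the operators,

$$\sum c_{\beta\gamma}\,a^\beta b^\gamma=\sum_{i\le j}P_{ij}(a+b)\,(a_ib_j+a_jb_i).$$

For fixed $u=a+b$, the quadratic part in $a$ is $-2\sum P_{ij}(u)\,a_ia_j$, which is not identically zero.

Choose a nonzero $c_{\beta\gamma}$, first with $|\beta|$ maximal and then with $|\gamma|$ maximal for this $\beta$. By (9) and (7), the covector $q=\partial Q/\partial y_\beta$ satisfies

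$$\nabla q=\sum_{\gamma'}c_{\beta\gamma'}Wy_{\gamma'}-c_{\beta0}Wz$$

and has order at most $|\gamma|$. Put $T=\partial q/\partial y_\gamma$ if $\gamma\ne0$, and $T=q$ otherwise. Then

$$\nabla T=c_{\beta\gamma}W\qquad\text{or}\qquad\nabla T=c_{\beta0}W(y-z), \tag{10}$$

respectively. By (9) the entries of $T$ lie in $K_0(y)$.

The coefficients of $f_S(x,\cdot)$ are algebraically independent over $\mathbb Q$, since they are so at $x=0$. Lemmas 4.1 and 4.2 therefore apply over $K_0$. The first shows that $T$ is a polynomial in $y$, say of degree $e\ge0$. The second shows that $\nabla T$ has degree exactly $e+d-1\ge1$.

Only the second equation in (10) remains possible, with $d=2$ and $e=0$. Its leading part expresses $y^{\mathrm T}Wy$ as a combination, over $K_0$, of the quadratic parts of the $m$ components of $f_S$. But by genericity and (C3), these $m+1$ quadratic forms are linearly independent at $x=0$ for some $t$. This is a contradiction. □

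**Theorem 4.2.** Let $n\ge2$ and let (C1)–(C3) hold. The least order of a forward scheme for the derivatives $\partial^\beta F/\partial x^\beta$, $|\beta|\le k$, is

$$(m+1)\binom{n+k}{k}.$$

The least order of a forward scheme for $F$, its gradient and the matrix $B$ is

$$(m+1)(n+1)+n(n+1)/2.$$

Proof. Procedures (b) and (c) attain these numbers. For the lower bounds, we show that a scheme for the derivatives of $F$ also yields the sensitivities, although it is not required to produce them.

Put $h_i=D^if_A$ for $0\le i<m$. These are admissible functions of $(x,y,t)$ and polynomials in $y$ over $K_0$. We claim that $\det(\partial h/\partial y)$ is not the zero polynomial.

Consider the $m$ functions $(Y-z)^{\mathrm T}W\zeta_j$, with $\zeta_j$ from (8). Their Wronskian is $\det(\partial h/\partial y)\det(\zeta_0,\dots,\zeta_r)$. If it vanished, they would be linearly dependent over $K$. The entries of $\zeta_1,\dots,\zeta_r$ are algebraically independent over $K(Y)$, so this would force $(y-z)^{\mathrm T}Wf_S=0$ identically in $y$. The leading part of $f_S$ would then annihilate $y^{\mathrm T}Wy$, and hence its differential, contrary to Lemma 4.2. This proves the claim.

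The components of $y$ are algebraically independent over $K_0$. Hence the determinant is nonzero at some point of the open set on which the scheme is defined. Near that point $y$ is an admissible function of $x$, $t$ and the quantities $h_i=\partial^{i+1}F/\partial t^{i+1}$.

Differentiating in $x$, we see that each $y_\beta$ with $|\beta|\le k$ is an admissible function of $x$, $t$ and finitely many time derivatives of the outputs. By (4), these time derivatives are admissible functions of $(x,w,t)$. We may therefore append all such $y_\beta$ to the outputs. Theorem 4.1 and Lemma 2.1 give both lower bounds. □

## 5. PRACTICAL CONSIDERATIONS

Table 1 compares the forward procedures of [8] with the minimal orders under the assumptions of Theorem 4.2.

**Table 1.** Number of equations in the forward system.

| quantities | procedure of [8] | minimum |
|---|---|---|
| value | $m+1$ | $m+1$ |
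| value, gradient | $(m+1)(n+1)$ | $(m+1)(n+1)$ |
| value, gradient, Gauss–Newton matrix | $(m+1)(n+1)+n^2$ | $(m+1)(n+1)+n(n+1)/2$ |
| value, gradient, Hessian matrix | $(m+1)(n^2+n+1)$ | $(m+1)(n+1)(n+2)/2$ |

The symmetry of the matrices is the only source of savings. In particular, no exact scheme (4) that delivers the gradient continuously in time can match the $O(m+n)$ equations of backward integration.

The results count equations, not arithmetic operations, and they do not concern approximate reduced models. Structured systems need not be generic. For these we have only Corollary 3.1, and (A1)–(A4) must be checked separately. The restrictions $d\ge2$ and $m\ge2$ are necessary, since autonomous linear systems and scalar autonomous polynomial equations are solved locally by admissible functions.

We close this section with the connection to differential algebra. The theorems of Jaoui [6] and of DeVilbiss and Freitag [4] describe algebraic relations among the components of solutions of generic equations. They do not concern derivatives with respect to parameters. Pereira [13] studies invariant subvarieties of a first-order prolongation of a generic field. The idea of excluding invariant plane fields at a nonresonant equilibrium, used in Step 3, comes from this line of work.

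The group $G$ is a Galois group of higher variational equations in the sense of [10], and Step 1 is a standard construction of that theory. Theorem 3.1 can be read as a maximality theorem for Malgrange's groupoid [9]. For $m=2$, the transverse affine and projective structures excluded in Step 4 are familiar from Casale's classification [2]. The alternative between a trivial deformation and differential independence in the parameters is known for linear equations [3] and for the sixth Painlevé equation [1]. We know of no earlier result that gives independence to all orders for generic polynomial systems, or the minimal orders in Table 1.

## 6. EXAMPLES

Problem A:

Consider $y'=f(y)$, $y(0)=a$, with $m,d\ge2$. Let all $p=m\binom{m+d}{d}$ coefficients of $f$ and all initial values be parameters. Some sensitivities are then explicit:

| variation of $f$ | variation of $a$ | variation of $y$ |
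|---|---|---|
| $[f,\theta]$, $\theta$ affine | $\theta(a)$ | $\theta(y)$ |
| $f$ | $0$ | $t\,f(y)$ |
| $0$ | $f(a)$ | $f(y)$ |

These $m^2+m+2$ directions are independent if $f$ is generic and $f(a)\ne0$. Indeed, $[f,\theta]+cf=0$ forces $\theta$ to vanish at all equilibria. The equilibria span $\mathbb C^m$ affinely, as one sees from the field used in Lemma 4.3, so $\theta=0$ and $c=0$.

Put $\nu=p-m^2-2$. Locally, the above identities and their derivatives express all sensitivities of order at most $k$ rationally through those with respect to $\nu$ suitable parameters.

Conversely, every open set of parameters contains a point with generic $f$ and $f(a)\neq0$. Through this point we take an affine slice with $p-m^2-m-1$ coefficient directions satisfying (C2) and $m-1$ initial directions satisfying (6). Lemmas 4.3 and 2.1 apply on this slice.

Hence the least order of a forward scheme with $\nu$-admissible maps for all sensitivities up to order $k$ is exactly

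$$m\binom{p-m^2-2+k}{k}.$$

Affine changes of coordinates, scaling of time and shift of time thus account for every possible reduction. For a quadratic system with three states and $k=1$, the $102$ equations of procedure (a) can be replaced by $60$, and by no fewer.

Problem B:

Consider the van der Pol system

$$y_1'=y_2,\qquad y_2'=-y_1+(\mu+x)(1-y_1^2)\,y_2,\qquad 0<\mu<2.$$

Condition (A1) is Odani's theorem that this system has no invariant algebraic curve [11]. The eigenvalues at the origin are nonreal and conjugate, with positive real part, so (A2) holds.

If (A3) failed, evaluation at the origin would give $L_fP=-\mu y_1^2$. Integration over the limit cycle shows that this is impossible.

If (A4) failed, (5) applied to $\theta\wedge f$ would give a polynomial $\omega$ with

$$L_f\omega-\mu(1-y_1^2)\,\omega=-(1-y_1^2)\,y_2^2.$$

Then $\omega(0)=0$. Substitute $y_1=\xi_1+\xi_2$ and $y_2=\lambda_1\xi_1+\lambda_2\xi_2$. The coefficient of $\xi_1\xi_2$ is zero on the left, because $\lambda_1+\lambda_2=\mu$. On the right it is $-2\lambda_1\lambda_2=-2$, a contradiction.

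Corollary 3.1 therefore applies. Take as parameters the damping and one initial direction transverse to the trajectory. Then the solution and its sensitivities up to order $k$ require exactly $(k+1)(k+2)$ equations.
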